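# The Cost of Context: Exact Scaling Exponents for Learning Functions of Context Averages with Bayesian Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

How many examples does a Bayesian attention network need as its context length $L$ grows, and how does the answer depend on depth? We determine the exponents for softmax attention-only networks of fixed size, with Gaussian tokens, a Gaussian weight prior and a positive ridge. The targets are functions of finitely many normalized context averages of polynomials. For the single block and product target of Rubin, Davidovich and Ringel, with at least two heads, the sample complexity is $L^{1+o(1)}$, rather than the $\sqrt L$ given by their scaling argument. With $D\ge2$ blocks, a constant input coordinate, and enough heads and stream coordinates, the posterior learns one Hermite degree at a time. Degree $k$ appears at $L^{\beta_k}$ examples, where
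$$\beta_k=\frac{k-1}{D+k(D^2-1)}.$$
Strictly between consecutive thresholds, a posterior sample converges in probability to the corresponding truncation of the target. A second block thus lowers the exponent of the product target from $1$ to $1/8$. Regularized normalization between blocks changes the denominator to $1+2k(D-1)$.

## 1 Introduction

The posterior of a deep non-linear network can rarely be computed, but one may still ask at which sample size it begins to represent a given feature. Rubin, Davidovich and Ringel [1] proposed to read this scale from the prior, by pricing the cheapest weight pattern that aligns the output with the target. One of their examples is a softmax attention block, pooled over $L$ tokens, whose target is a product of two context averages. They predict that feature learning lowers the dependence on context length from $L$ to $\sqrt L$.

This example suggests a general question. A context average fluctuates on the scale $L^{-1/2}$, so a network must amplify it before a non-linearity can act on it. What is the cheapest way to do this with $D$ attention blocks? And what does the posterior learn when the data pay for only part of the amplification?

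Bayesian theories of attention have treated Gaussian process limits [2, 3] and frozen attention patterns [4]. The closest work after [1] is a saddle-point theory of one layer on a copying task [5], which finds a threshold of order $L\log^2L$. A separate literature bounds how strongly transformers react to their inputs. Hahn [6] applied restrictions to hard attention. Hahn and Rofin [7] treat softmax attention, but their constants are exponential in the attention norms beyond the first layer, which is too weak when weights are powers of $L$. Recent work gives weight-independent bounds for one layer [8, 9] and studies random parameters [10]. These results do not identify the posterior of a deep attention network with learned attention patterns.

We do so for fixed-size attention-only networks on Gaussian tokens, as $L\to\infty$. Our main results are:

1. **The learned function.** For $D\ge2$ and enough heads and coordinates, the posterior converges to a Hermite truncation of the target between explicit thresholds. The steps resemble those of kernel regression in high dimension [11], but here they accumulate at a finite exponent.
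2. **The alignment energy.** For the target of [1], again with enough heads and coordinates, the prior alignment energy and the sample complexity have the same exponent at every depth. This confirms the principle of [1] for this target, and corrects the one-block exponent from $1/2$ to $1$.

The argument has three parts. Random restrictions show that moderate weights cannot produce high-degree components. An explicit weight pattern attains this limit. The Gibbs variational principle then transfers both facts to the posterior.

## 2 Setup

A context $X=(x^1,\dots,x^L)$ consists of independent tokens with law $\mu=\mathcal N(0,I_d)$. They are embedded in a residual stream as $z_a^0=(x^a,1,0,\dots,0)\in\mathbb R^n$. Block $l=1,\dots,D$ reads vectors $\tilde z_a^{l-1}$, and its heads $h=1,\dots,H$ compute
$$o_a^{l,h}=\sum_{b=1}^Lp_{ab}^{l,h}\tilde z_b^{l-1},\qquad p_{ab}^{l,h}=\operatorname{softmax}_b\big[(\tilde z_a^{l-1})^\top A_h^l\tilde z_b^{l-1}\big].$$
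The stream and the output are
$$z_a^l=z_a^{l-1}+\sum_hV_h^lo_a^{l,h}\quad(l<D),\qquad f_\Theta(X)=\frac1{\sqrt L}\sum_{a,h}w_h\cdot o_a^{D,h}.$$
In the *plain* network, $\tilde z^l_a=z^l_a$. In the *normalized* network, $\tilde z_a^0=z_a^0$ and $\tilde z_a^l=z_a^l/\sqrt{1+|z_a^l|^2}$ for $l\ge1$. The constant coordinate supplies biases. For $D=1$ we also allow $z_a^0=x^a$, which is exactly the block of [1].

The prior $p_0$ on $\Theta=(A,V,w)$ is any non-degenerate centered Gaussian. The prior, the integers $d,n,H,D$ and the ridge $\kappa>0$ stay fixed as $L\to\infty$. Given $P=L^{\gamma+o(1)}$ independent contexts, with $\gamma>0$, the posterior is
$$\pi(d\Theta)\propto e^{-P\hat{\mathcal L}(\Theta)/2\kappa}p_0(d\Theta),\qquad \hat{\mathcal L}(\Theta)=\frac1P\sum_{i=1}^P\big(f_\Theta(X_i)-y(X_i)\big)^2 .$$

Let $\varphi_1,\dots,\varphi_r$ be polynomials that are centered and orthonormal under $\mu$. We consider targets satisfying
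$$\|y-g(\xi)\|_2\to0,\qquad \xi_j=\frac1{\sqrt L}\sum_a\varphi_j(x^a),$$
where $g$ is continuous almost everywhere and has polynomial growth. The vector $\xi$ converges to a standard Gaussian, with all moments. We split $g=g_{\le k}+g_{>k}$ by total Hermite degree, and write $\|g_{>k}\|$ for the Gaussian $L^2$ norm.

For $d\ge3$, the *product target* of [1] is
$$y_*=\frac1{\sqrt{L(L-1)}}\sum_{a,b}x_1^ax_2^bx_3^b .$$
It corresponds to $\varphi_1=x_1$, $\varphi_2=x_2x_3$ and $g=\xi_1\xi_2$, whether or not the terms $a=b$ are included.

To measure learning, draw a training set, then $\Theta\sim\pi$, then a fresh context $X$. Under this joint law, define
$$\mathcal E_+=\lim_{M\to\infty}\limsup_{L\to\infty}\mathbb E\min\{(f_\Theta(X)-y(X))^2,M\}.$$
Define $\mathcal E_-$ in the same way with $\liminf$. The truncation discounts events of vanishing probability. A lower bound on $\mathcal E_-$ also bounds the ordinary test MSE from below.

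## 3 Alignment and Sample Complexity

The architecture enters through a size exponent $\sigma$ and a gain exponent $\chi$:
$$(\sigma,\chi)=\begin{cases}(D,\;D^2-1)&\text{plain},\\(1,\;2D-2)&\text{normalized},\end{cases}\qquad\beta_k=\frac{k-1}{\sigma+k\chi}.$$
For $D\ge2$, the sequence $\beta_k$ increases from $\beta_1=0$ to $1/\chi$.

**Theorem 1 (the learned function).** Fix $k\ge1$. There is $n_0=n_0(d,D,k,\varphi)$ such that the following holds for both networks.

- **(a)** If $\gamma<\beta_{k+1}$, then $\mathcal E_-\ge\|g_{>k}\|^2$, for all $D$, $H$ and $n$.
- **(b)** If $\gamma>\beta_k$, $D\ge2$ and $H,n\ge n_0$, then $\mathcal E_+\le\|g_{>k}\|^2$.
- **(c)** If the hypotheses of (a) and (b) both hold, then
$$f_\Theta(X)-g_{\le k}(\xi)\to0\quad\text{in probability}.$$

Following [1], define the alignment $A_f=\langle f,y\rangle/\langle y,y\rangle$. We call $E(\alpha)=-\log\Pr_{p_0}[A_f\ge\alpha]$ its energy.

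**Theorem 2 (the product target).** Let $y=y_*$. Suppose that $D=1$ and $H\ge2$, or that $D\ge2$ and $H,n\ge n_0(d,D,2,\varphi)$. For every fixed $\alpha>0$,
$$E(\alpha)=L^{\beta_2+o(1)}.$$
If $\gamma<\beta_2$, then $f_\Theta(X)\to0$ in probability. If $\gamma>\beta_2$, then $f_\Theta(X)-y_*(X)\to0$ in probability.

## 4 Feature Learning in a Stack of Attention Blocks

### 4.1 Layer-wise feature propagation

Let $X^T$ be $X$ with the tokens in $T$ replaced by those of an independent context. Define
$$\Delta_Sf=\sum_{T\subseteq S}(-1)^{|T|}f(X^T),\qquad \mathcal I_K(f)=\sum_{|S|=K}\mathbb E|\Delta_Sf|.$$
Thus $\mathcal I_K$ measures the total strength of $K$-token interactions.

Say that $\Theta$ is *$B$-bounded*, for $B\ge1$, if all $w_h$, all $V_h^l$, and all $A_h^l$ with $l\ge2$ have norm at most $B$. The first attention matrices are unconstrained. Since attention takes convex combinations,
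$$|f_\Theta(X)|\le C\sqrt L\,B^\sigma\big(1+\max_a|x^a|\big).\tag{1}$$

**Proposition 3.** For every $K\ge1$ and $\delta>0$ there is $C$, independent of $L$ and $B$, such that every $B$-bounded $\Theta$ satisfies
$$\mathcal I_K(f_\Theta)\le C\,L^{1/2+\delta}B^{\sigma+K\chi}.$$

The proof is in App. A. In App. B we use it to exclude high Hermite degrees.

**Proposition 4.** Let $K\ge2$ and $0<\gamma'<\beta_K$. Let $\Theta$ be random and independent of $X$, with $\Pr[|\Theta|^2\le L^{\gamma'}]\to1$. Suppose that, along a subsequence, $(f_\Theta(X),\xi)$ converges in law to $(F,\zeta)$, where $\mathbb EF^2<\infty$. Then $F$ is orthogonal to every Hermite polynomial in $\zeta$ of total degree at least $K$.

### 4.2 An optimal feature learning pattern

The matching pattern works as follows. The first block computes the context averages and attaches a marker close to $\pm1$ to every token. Attending to these markers with a query $\tau$ returns approximately $\tanh\tau$. The middle blocks use the linear part of this response to amplify the averages. The last block extracts monomials by finite differences across heads, a classical device in approximation theory [16].

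**Proposition 5.** Let $D\ge2$, $H,n\ge n_0$, $\gamma'>\beta_k$ and $\delta>0$. For every polynomial $Q$ of degree at most $k$, there are weights $\Theta_*$ with $|\Theta_*|^2\le L^{\gamma'}$ for large $L$ and
$$\limsup_L\|f_{\Theta_*}-Q(\xi)\|_2\le\delta.$$
The same holds for $D=1$, $H\ge2$ and $k=2$, when $\varphi=(x_1,x_2x_3)$ and $Q$ is a multiple of $\xi_1\xi_2$.

The proof is in App. C. The power counting in Propositions 3 and 5 can be summarized as follows.

> **Propagation rules for plain attention with weights of size $B$**
>
> 1. After block $l$, the stream has size $B^l$.
> 2. Block $l\ge2$ multiplies the relative size of a small collective fluctuation by $B^{2l-1}$, the scale of its logits. Block 1 gives no such gain. The total gain is $B^{D^2-1}$.
> 3. A degree-$k$ feature has amplitude $\sqrt L\,B^D\,(B^{D^2-1}/\sqrt L)^k$. Making it of order one costs energy $B^2=L^{\beta_k}$.

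## 5 Variational Analysis

We now deduce the theorems. Softmax is 2-Lipschitz from $\ell^\infty$ to $\ell^1$, and the normalization is 1-Lipschitz. Hence, on any parameter ball of radius polynomial in $L$,
$$|f_\Theta(X)-f_{\Theta'}(X)|\le L^C\big(1+\max_a|x^a|\big)^C|\Theta-\Theta'|.\tag{2}$$
Every $\Theta_*$ of polynomial size is therefore the center of a ball $\mathcal B$, of inverse polynomial radius, with
$$\sup_{\Theta\in\mathcal B}\|f_\Theta-f_{\Theta_*}\|_2\to0,\qquad-\log p_0(\mathcal B)\le C(|\Theta_*|^2+\log L).\tag{3}$$

The posterior minimizes $\mathbb E_q\hat{\mathcal L}+(2\kappa/P)\,\mathrm{KL}(q\|p_0)$ over probability measures $q$. Take $q=p_0(\cdot\mid\mathcal B)$ and average over the training set:
$$\mathbb E\hat{\mathcal L}(\Theta)+\frac{2\kappa}P\,\mathbb E\,\mathrm{KL}(\pi\|p_0)\le\big(\|f_{\Theta_*}-y\|_2+o(1)\big)^2+\frac{C(|\Theta_*|^2+\log L)}P.\tag{4}$$
The choice $\Theta_*=0$ gives $\mathbb E\,\mathrm{KL}(\pi\|p_0)\le CP$. For small $c>0$, the entropy inequality gives
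$$c\,\mathbb E_\pi|\Theta|^2\le\mathrm{KL}(\pi\|p_0)+\log\mathbb E_{p_0}e^{c|\Theta|^2},$$
and the last term is a finite constant. By Markov's inequality,
$$\Pr[|\Theta|^2\le L^{\gamma'}]\to1\quad\text{for every }\gamma'>\gamma.\tag{5}$$

**Proof of Theorem 1.** For (b), apply Proposition 5 with $Q=g_{\le k}$ and $\beta_k<\gamma'<\gamma$. Inserting the result in (4) and letting $\delta\to0$ gives $\limsup\mathbb E\hat{\mathcal L}(\Theta)\le\|g_{>k}\|^2$.

The ball in (5) has fixed dimension, so it has nets of inverse polynomial mesh and polynomial cardinality. By (2) and Hoeffding's inequality, the expected largest difference on this ball between the training and test losses, both truncated at $M$, is $O(M\sqrt{\log L/P})+o(1)$. The complement of the ball contributes $o(1)$. This proves (b).

For (a), we may assume $\mathcal E_-<\infty$. By a diagonal argument, choose a subsequence along which every truncated error has upper limit at most $\mathcal E_-$. Along it, $f_\Theta(X)$ is tight. Any limit $(F,\zeta)$ of $(f_\Theta(X),\xi)$ satisfies $\mathbb E(F-g(\zeta))^2\le\mathcal E_-$. By (5) and Proposition 4 with $K=k+1$,
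$$\mathbb E(F-g(\zeta))^2=\mathbb E(F-g_{\le k}(\zeta))^2+\|g_{>k}\|^2.\tag{6}$$
This proves (a).

Under both sets of hypotheses, (b) makes the whole sequence tight and bounds the left side of (6) by $\|g_{>k}\|^2$ for every subsequential limit. Hence every limit has $F=g_{\le k}(\zeta)$, which proves (c). ∎

**Proof of Theorem 2.** The preceding proof used $D\ge2$ only to obtain $\Theta_*$. For $\gamma<\beta_2$, the proof of (c) applies with $k=1$ and $\Theta_*=0$, because $g_{\le1}=0$. For $\gamma>\beta_2$, the proof of (b) applies with $k=2$ and gives $\mathcal E_+=0$.

For the energy, let $\psi=x_1^ax_2^bx_3^b$ and $S=\{a,b\}$, allowing $a=b$. The function $\psi$ has mean zero in each token of $S$ separately, so $\langle f,\psi\rangle=\mathbb E[\psi\,\Delta_Sf]$. Split this expectation at $|\psi|=L^\delta$. The tail of $\psi$ is smaller than every power of $L$ in $L^2$, and is handled by (1) and Cauchy–Schwarz. Summing the remaining terms with Proposition 3 gives, for $B$-bounded weights,
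$$|\langle f_\Theta,y_*\rangle|\le C\,L^{2\delta-1/2}B^{\sigma+2\chi}.\tag{7}$$
Since $\|y_*\|_2\to1$, the event $A_f\ge\alpha$ forces $|\Theta|^2\ge L^{\beta_2-o(1)}$. The Gaussian tail then gives $E(\alpha)\ge L^{\beta_2-o(1)}$.

Conversely, apply Proposition 5 with $Q=2\alpha\xi_1\xi_2$ and $\delta=\alpha/2$. For large $L$, we have $A_f\ge\alpha$ throughout $\mathcal B$. So (3) gives $E(\alpha)\le CL^{\gamma'}$ for every $\gamma'>\beta_2$. ∎

## 6 Concrete Examples

### 6.1 One attention block

For the block of [1] with $H\ge2$, Theorem 2 gives exponent $1$. This is the exponent in $L$ that [1] assigns to lazy learning.

The discrepancy comes from saturation of the softmax. Write $\langle f,y_*\rangle=\sum_hw_h\cdot v(A_h)$. The estimate $\sqrt{HLd^3}$ in [1] treats $v(A)$ as linear in the entry $A_{12}$, and its optimum has $A_{12}\asymp(LH/d)^{1/4}$. This entry diverges with $L$. However, (7) applied to one head shows that
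$$\sup_A|v(A)|\le CL^{2\delta-1/2}.$$

Adding heads does not help. Under the prior $w_h\sim\mathcal N(0,I_d/dH)$ of [1], the alignment is Gaussian given the matrices $A_h$, with variance at most $CL^{4\delta-1}$ uniformly in $H$. The lower bound $L^{1-o(1)}$ therefore also holds for the Chernoff form of the energy used in [1].

The simulations in [1] have $d\le16$ and $L\le720$. Our result is asymptotic, and does not rule out an effective exponent near $1/2$ over a finite range.

### 6.2 Deeper networks and non-polynomial targets

For $D\ge2$, call $\gamma$ *sufficient* if $\mathcal E_+$ can be made arbitrarily small by choosing fixed $H$ and $n$. By Theorem 1, the infimum of the sufficient exponents is $\beta_k$ when $g$ is a polynomial of degree $k\ge1$. It is $1/\chi$ whenever $g$ has infinitely many non-zero Hermite components. An example is the majority-type target $\operatorname{sign}(\sum_ax_1^a)$.

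| Network | Degree 2 | Degree 3 | Degree 4 | Non-polynomial |
|---|---|---|---|---|
| Plain, $D=2$ | $1/8$ | $2/11$ | $3/14$ | $1/3$ |
| Plain, $D=3$ | $1/19$ | $2/27$ | $3/35$ | $1/8$ |
| Normalized, $D=2$ | $1/5$ | $2/7$ | $1/3$ | $1/2$ |
| Normalized, $D=3$ | $1/9$ | $2/13$ | $3/17$ | $1/4$ |

*Table 1: Exponent of $L$ in the sample complexity, with enough heads and stream coordinates.*

## 7 Discussion

For these targets, the cost of a long context is the cost of amplification. In a plain stack, each value matrix enlarges the queries and keys of all later blocks, so the exponents decay as $D^{-2}$. Normalization removes this compounding, and they decay as $D^{-1}$.

**Limitations.** The architecture, the ridge and the regularizer in the normalization are fixed, and there are no MLP sublayers. We do not resolve the factors $L^{o(1)}$ or the behavior at $\gamma=\beta_k$. For one block, the matching upper bound is proved only for the product target. Our upper bounds concern the truncated error. The pattern of Sec. 4.2 attains the optimal exponent, but we do not show that posterior weights take this form. Finally, the results describe equilibrium and give no bound on training time.

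# Supplementary Material

## A Upper Bounds on Token Interactions

We prove Proposition 3. Bounding Fourier coefficients through random restrictions is a standard strategy for circuits [14, 15]. Here we must track how strong a restriction each attention block requires.

### A.1 Reduction to the Boolean cube

Draw two independent contexts $X_+,X_-$ and a uniform $\omega\in\{\pm1\}^L$. The contexts $X_\omega=(x^a_{\omega_a})_a$ and $X_{-\omega}$ are independent, so they can be used to compute $\mathcal I_K$. Condition on $X_\pm$, put $R=1+\max_{a,\pm}|x_\pm^a|$, and let $F(\omega)=f_\Theta(X_\omega)$. Resampling a token now means flipping a bit. With $F=\sum_T\hat F(T)\omega^T$,
$$\Delta_SF=2^{|S|}\sum_{T\supseteq S}\hat F(T)\omega^T.\tag{8}$$

For scalar or vector functions on the cube, and $\lambda\ge1$, set
$$\|G\|_{(\lambda)}=\sum_S\lambda^{|S|}|\hat G(S)|.$$
This norm is submultiplicative under products and inner products. Fixing bits does not increase it.

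A *$\theta$-restriction* leaves each bit free with probability $\theta$ and otherwise fixes it to a uniform value, independently across bits. Successive restrictions compose by multiplying their rates. We use the following result.

**Håstad's switching lemma** ([12]; [13, §4.4]). Let $O$ be an OR of conjunctions, each on at most $t$ bits. After a $\theta$-restriction, $O$ has decision-tree depth at least $q$ with probability at most $(5\theta t)^q$.

### A.2 Three estimates

Fix $\eta>0$, $\lambda\ge1$ and an integer $t\ge3$. Put $\epsilon=L^{-\eta}$. Call $G$ *simple* if $G=G'+G''$, where $G'$ depends on at most $t$ bits and $\|G''\|_{(\lambda)}\le t\epsilon^2$. No bound is imposed on the size of $G'$. Below, $L$ is large in terms of the fixed parameters only.

**Lemma A.1.** Let $\|G\|_{(2\lambda)}\le Y$, where $Y\ge1$. After an $(\epsilon^3/Y)$-restriction, $G$ is simple with probability at least $1-\epsilon^t$.

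*Proof.* Put $u_i=\sum_{S\ni i}\lambda^{|S|}|\hat G(S)|$. Since $|S|\le2^{|S|}$, we have $\sum_iu_i\le Y$. The variable
$$Z=\sum_{i\text{ free}}\min(1,u_i/\epsilon^2)$$
is a sum of independent $[0,1]$-valued variables, with mean at most $\epsilon$. By Chernoff's bound, $\Pr[Z\ge t]\le(e\epsilon/t)^t\le\epsilon^t$.

If $Z<t$, fewer than $t$ free bits have $u_i\ge\epsilon^2$. Let $G''$ collect the restricted monomials that contain any other free bit. Its norm is at most the sum of $u_i$ over those other bits, which is at most $t\epsilon^2$. ∎

**Lemma A.2.** Let $s_1,\dots,s_L$ be simple scalar functions, and let $p=\operatorname{softmax}(s)$. For any fixed $M$, after an $\epsilon$-restriction,
$$\sum_b\|p_b\|_{(\lambda)}\le4/\epsilon$$
with probability at least $1-L^{-M}$.

*Proof.* First consider $p'=\operatorname{softmax}(s')$. Let $U_1,\dots,U_L$ be independent standard Gumbel variables. The Gumbel-max identity says that $p_b'=\mathbb E_UI_b$, where $I_b(\omega)$ indicates that $b$ maximizes $s_b'(\omega)+U_b$.

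Fix $U$; almost surely there are no ties between different indices. For each $b$, list all assignments to the bits on which $s'_b$ depends. Each assignment is a conjunction, with owner $b$ and score $s_b'+U_b$. Sort these at most $2^tL$ conjunctions by decreasing score. Let $O_j$ be the OR of the first $j$, with $O_0=0$. The maximizer is the owner of the first satisfied conjunction, so
$$I_b=\sum_{j\text{ owned by }b}(O_j-O_{j-1}).$$

Let $T$ be the largest decision-tree depth of the restricted functions $O_j$. These functions increase with $j$, and their means are multiples of $2^{-T}$. Hence at most $2^T$ of the differences are non-zero. Summing over the leaves of a tree gives $\|O_j\|_{(\lambda)}\le(1+\lambda)^T$. Therefore
$$\sum_b\|I_b\|_{(\lambda)}\le2(2+2\lambda)^T.\tag{9}$$

The switching lemma gives $\Pr[T\ge q]\le2^tL(5t\epsilon)^q$. For $q\ge2/\eta$ this is at most $2^t(5t\sqrt\epsilon)^q$. Thus every fixed moment of (9) is bounded, uniformly in $U$ and large $L$. By Jensen's inequality, the same is true of $\sum_b\|p_b'\|_{(\lambda)}$. By Markov's inequality, this sum is at most $1/\epsilon$ with probability at least $1-L^{-M}$.

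On that event, put $h_b=e^{s_b''}-1$. Then $\|h_b\|_{(\lambda)}\le2t\epsilon^2$, and so $\|\sum_cp_c'h_c\|_{(\lambda)}\le2t\epsilon\le1/2$. The claim follows by expanding the last factor of
$$p_b=p_b'(1+h_b)\Big(1+\sum_cp_c'h_c\Big)^{-1}$$
as a geometric series. ∎

**Lemma A.3.** If $G$ is a simple vector function, then $\|G/\sqrt{1+|G|^2}\|_{(\lambda)}\le4(1+\lambda)^t$.

*Proof.* The bits of $G'$ partition the cube into subcubes, whose indicators have total norm at most $(1+\lambda)^t$. On each subcube $G'$ is a constant vector $c$, and the function equals
$$\frac{c+G''}{\sqrt{1+|c|^2}}\,(1+h)^{-1/2},\qquad h=\frac{2c\cdot G''+|G''|^2}{1+|c|^2}.$$
Here $\|h\|_{(\lambda)}\le1/2$. The first factor has norm at most 2, and so does the second, by the binomial series. ∎

### A.3 Propagation through the network

Choose $t$ so that $\epsilon^t\le L^{-K-3}$, and take $M=K+3$. Start with $\lambda=2^{2D}$, and halve it at each round of Lemma A.1. There are at most $2D-2$ such rounds, so $\lambda\ge2$ throughout. In each round, the same restriction is applied to all heads and positions.

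Write $Y\lesssim Y'$ for $Y\le C(R/\epsilon)^{C'}Y'$. Here $C'$ depends only on $D$, and $C$ is independent of $L$, $B$, $R$ and the weights. The restriction rates are set from these bounds, so they are deterministic given $X_\pm$.

*First block.* We have $\|z_a^0\|_{(\lambda)}\lesssim1$. Each logit depends on at most two bits, so it is simple whatever $A_h^1$ is. Lemma A.2 gives $\|o_a^{1,h}\|_{(\lambda)}\lesssim1$. If $D\ge2$, then $\|z_a^1\|_{(\lambda)}\lesssim B$.

*Plain block $l\ge2$.* Suppose $\|z_a^{l-1}\|_{(\lambda)}\lesssim B^{l-1}$. The logits then have norm $\lesssim B^{2l-1}$. Apply Lemma A.1 to them, and then Lemma A.2. The combined inverse rate is $\lesssim B^{2l-1}$. Afterwards $\|o_a^{l,h}\|_{(\lambda)}\lesssim B^{l-1}$, and $\|z_a^l\|_{(\lambda)}\lesssim B^l$ if $l<D$.

*Normalized block $l\ge2$.* Suppose $\|z_a^{l-1}\|_{(\lambda)}\lesssim B$. Lemmas A.1 and A.3 give $\|\tilde z_a^{l-1}\|_{(\lambda)}\lesssim1$, at inverse rate $\lesssim B$. The logits then have norm $\lesssim B$. Lemmas A.1 and A.2, at a further inverse rate $\lesssim B$, give $\|o_a^{l,h}\|_{(\lambda)}\lesssim1$. Hence $\|z_a^l\|_{(\lambda)}\lesssim B$ if $l<D$.

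Note that $\sum_{l=2}^D(2l-1)=D^2-1$. In both cases, the composite is therefore a $\theta$-restriction with $1/\theta\lesssim B^\chi$. There are $O(L^2)$ applications of the lemmas. With probability at least $1-L^{-K}$ all succeed, and the restricted output $F_{\rm res}$ satisfies $\|F_{\rm res}\|_{(2)}\lesssim\sqrt LB^\sigma$.

On this event, (8) and $\binom{|T|}K\le2^{|T|}$ give
$$\sum_{|S|=K,\;S\text{ free}}|\Delta_SF|\le2^K\|F_{\rm res}\|_{(2)}.$$
Otherwise the sum is at most $(2L)^K\|F\|_\infty$, which is controlled by (1). The free set is independent of the full uniform string $\omega$, and contains a given $S$ with probability $\theta^K$. Taking expectations,
$$\theta^K\sum_{|S|=K}\mathbb E_\omega|\Delta_SF|\lesssim\sqrt L\,B^\sigma.$$
Every moment of $R$ is polylogarithmic in $L$. Averaging over $X_\pm$, with $\eta$ small in terms of $\delta,K,D$, proves Proposition 3 for large $L$. Bounded $L$ is covered by (1). ∎

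## B From Token Interactions to Hermite Degrees

We prove Proposition 4. Setting $\Theta=0$ on an event of vanishing probability, we may assume $|\Theta|^2\le L^{\gamma'}$.

**Coupling tilted contexts.** Fix $u\in\mathbb R^r\setminus\{0\}$. Let $s$ be $u\cdot\varphi$, clipped to $[-\log L,\log L]$ and recentered. Then $s\to u\cdot\varphi$ in every $L^q(\mu)$ with $q<\infty$. Its positive and negative parts $s^\pm$ have a common integral $c$, which converges to a positive number.

Independently at each position, assign each label $j\in\{1,\dots,K\}$ with probability $c/\sqrt L$, and otherwise no label. A labeled position receives independent tokens $x_\pm$ with laws $s^\pm\mu/c$. An unlabeled position receives one token, with law proportional to $(1-Ks^-/\sqrt L)\mu$.

For $\mathbf a\in\{0,\dots,L\}^K$, define a context $X[\mathbf a]$ as follows. A position $b$ with label $j$ uses $x_+$ if $b\le a_j$, and $x_-$ otherwise. The tokens of $X[\mathbf a]$ are independent, and token $b$ has $\mu$-density
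$$1+j_b\,s/\sqrt L,\qquad j_b=\#\{j:b\le a_j\}.$$

**A vanishing difference.** Telescoping in each of the $K$ coordinates gives
$$\Sigma:=\sum_{J\subseteq[K]}(-1)^{K-|J|}f_\Theta(X[L\mathbf 1_J])=\sum_{\mathbf a\in[L]^K}\ \sum_{J\subseteq[K]}(-1)^{|J|}f_\Theta(X[\mathbf a-\mathbf 1_J]).$$
The inner sum vanishes unless position $a_j$ has label $j$ for every $j$. In that case it is a $K$-token difference on $S=\{a_1,\dots,a_K\}$.

Change measure to independent Gaussian tokens. For distinct $a_1,\dots,a_K$, the expected absolute value of the inner sum is then $L^{-K/2}\mathbb E[W|\Delta_Sf_\Theta|]$, where
$$W=\prod_{a\in S}\frac{s^+(x_+^a)\,s^-(x_-^a)}c\ \prod_{b\notin S}\Big(1+\frac{j_b\,s(x^b)}{\sqrt L}\Big).$$
Because $s$ is centered, $\mathbb E(1+j_bs/\sqrt L)^q\le1+C_q/L$ for each integer $q\ge1$. So all moments of $W$ are bounded. By (1) and Cauchy–Schwarz, the event $W>L^\delta$ contributes less than every power of $L$. Proposition 3 with $B=L^{\gamma'/2}$ now gives
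$$\mathbb E|\Sigma|\le C\,L^{2\delta-(K-1)/2+\gamma'(\sigma+K\chi)/2}+o(1).$$
Since $\gamma'<\beta_K$, this tends to zero for small $\delta$.

**Passing to the limit.** We use the change of measure behind Le Cam's third lemma [17]. If $|J|=j$, the density of $X[L\mathbf 1_J]$ relative to $X$ is
$$\prod_b\big(1+js(x^b)/\sqrt L\big)=\exp\big(ju\cdot\xi-j^2|u|^2/2+o_P(1)\big),$$
and it is bounded in $L^2$. Hence $f_\Theta(X[L\mathbf 1_J])$ converges in law to $F$ under the measure tilted by $e^{ju\cdot\zeta-j^2|u|^2/2}$. Because $F\in L^2$, this limit has the finite mean $\Psi(ju)$, where
$$\Psi(u)=\mathbb E\big[Fe^{u\cdot\zeta-|u|^2/2}\big]=\sum_\nu\frac{u^\nu}{\nu!}\,\mathbb E[F\,He_\nu(\zeta)].$$

Along a further subsequence, the $2^K$ variables converge jointly. Their limits have alternating sum zero, since $\Sigma\to0$. Taking expectations,
$$\sum_{j=0}^K(-1)^{K-j}\binom Kj\Psi(ju)=0\quad\text{for all }u.$$
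The coefficient of $u^\nu$ is $\mathbb E[F\,He_\nu(\zeta)]/\nu!$ times $\sum_j(-1)^{K-j}\binom Kjj^{|\nu|}$. This last sum counts the surjections from $|\nu|$ points onto $K$ points, so it is positive when $|\nu|\ge K$. ∎

## C Construction of the Weights

We prove Proposition 5. All unspecified weights are zero.

### C.1 Two or more blocks

Choose $\gamma''$ with $\beta_k<\gamma''<\min(\gamma',1/\chi)$, and put $B=L^{\gamma''/2}$. All weights below are $O(B\log^2L)$, which gives the required norm bound. The number $\rho=B^\chi/\sqrt L$ satisfies
$$\rho\to0,\qquad\sqrt L\,B^\sigma\rho^k\ge1.\tag{10}$$

Let $N_l=B^l$ in the plain network and $N_l=1$ in the normalized one. Put $\Gamma_0=1$ and $\Gamma_l=B^2N_{l-1}N_l\Gamma_{l-1}$. In both cases,
$$\Gamma_{D-1}=B^\chi,\qquad BN_{D-1}=B^\sigma.$$
Each block $l<D$ computes a *marker* $m_a^l\in\mathbb R$ and a *signal* $\tau_a^l\in\mathbb R^r$. It writes $N_lm_a^l$ and $\tau_a^l/(BN_l)$ into unused coordinates of the stream.

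**First block: signals.** For $v\in\mathbb R^d$, let $\phi_v(x)=e^{v\cdot x-|v|^2/2}$. Using the constant coordinate, a head can have logits $v\cdot x^b$ and values $x_i^b-v_i$. It then returns
$$\frac{L^{-1}\sum_b\partial_{v_i}\phi_v(x^b)}{L^{-1}\sum_b\phi_v(x^b)}.\tag{11}$$
The summands of the numerator are centered. The denominator tends to 1, and its reciprocal is at most $L^{-1}\sum_b\phi_v(x^b)^{-1}$.

We have $\partial_v^\nu\phi_v|_{v=0}=He_\nu$. So each non-constant Hermite polynomial is an $L^2(\mu)$ limit of difference quotients of some $\partial_{v_i}\phi_v$, with a fixed number of nodes. Each $\varphi_j$ is therefore arbitrarily close to a linear combination $\tilde\varphi_j$ of such functions, with a number of terms independent of the accuracy.

Fix these approximations and put $\tilde\xi=L^{-1/2}\sum_a\tilde\varphi(x^a)$. The corresponding combinations of (11) form a vector $\mathbf e$ such that
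$$\sqrt L\,\mathbf e=\tilde\xi+o_P(1),$$
and $\sqrt L\,\mathbf e$ has bounded moments of all orders. Block 1 writes $B\mathbf e$, so that $\tau_a^1=\Gamma_1\mathbf e$.

**First block: markers.** One more head has logits $Bx_1^ax_1^b$. Set
$$m_a^1=(2\log L)^{-1/2}\sum_bp_{ab}x_1^b.$$
The softmax average of $L$ logits is within $\log L$ of their maximum. If $x_1^a>B^{-1/2}$, the sum above is therefore within $B^{-1/2}\log L$ of $\max_bx_1^b$. If $x_1^a<-B^{-1/2}$, it is equally close to the minimum. Hence the empirical law of the markers converges in probability to the uniform law on $\{\pm1\}$. Also,
$$|m_a^1|\le\bar m:=1+\max_b|x_1^b|/\sqrt{2\log L},$$
and $\bar m$ has bounded moments of all orders.

**Normalization.** In the normalized network, block 1 also writes the constant $\log L$ into an unused coordinate. Then
$$(\log L)\,\tilde z_a^l=c_a^lz_a^l,\qquad c_a^l=\frac{\log L}{\sqrt{1+|z_a^l|^2}}\in(0,1].$$
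After multiplying later attention matrices by $\log^2L$, and later value and readout weights by $\log L$, we may treat block $l+1$ as reading $c_a^lz_a^l$. In the plain network, set $c_a^l=1$.

**Middle blocks.** Put $\tilde m_b=c_b^lm_b^l$ and
$$G_l(\tau)=\frac{\sum_b\tilde m_be^{\tau\tilde m_b}}{\sum_be^{\tau\tilde m_b}}.$$
Consider a head of block $l+1$ that uses the marker coordinate as both key and value. For any fixed $\tau_0,u_0\in\mathbb R$ and $u\in\mathbb R^r$, it can return
$$N_l\,G_l\big(c_a^l(\tau_0+u_0m_a^l+u\cdot\tau_a^l)\big).\tag{12}$$
The required attention entries are $\tau_0/N_l$, $u_0/N_l^2$ and $Bu$. For $l+1<D$, use $r+2$ such heads, with value entries $O(B)$, to set
$$m_a^{l+1}=\frac{G_l(c_a^lm_a^l)}{\tanh1},\qquad\tau_{a,j}^{l+1}=\frac{\Gamma_{l+1}}{\Gamma_l}\big[G_l(c_a^l\tau_{a,j}^l)-G_l(0)\big].$$

The derivatives of $G_l$ are cumulants of a tilted marker distribution. By induction on $l$,
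$$\max_a|m_a^l|\le C\bar m,\qquad\sup_{\mathbb R}|G_l^{(q)}|\le C_q\bar m^{q+1},\qquad\max_a|\tau_a^l|\le C\bar m^C\,\Gamma_l|\mathbf e|.\tag{13}$$
By (10), the last quantity tends to zero in probability. Since $\max_a|x^a|^2=O_P(\log L)$, we also have $\min_ac_a^l\to1$ in probability.

A second induction gives the following limits in probability. The empirical law of the $\tilde m_b$ converges to the uniform law on $\{\pm1\}$, and its support is bounded by $C\bar m$. Therefore $G_l\to\tanh$ locally uniformly, with all derivatives. It follows that the next markers have the same limiting law. Since $\tanh'(0)=1$, it also follows that for every $l<D$,
$$\max_a\big|\sqrt L\,\tau_a^l/\Gamma_l-\tilde\xi\big|\to0.\tag{14}$$

**Last block.** Drop the index $l=D-1$. Choose $\tau_0$ with $\tanh^{(q)}(\tau_0)\ne0$ for $0\le q\le k$. To each monomial $\xi_{j_1}\cdots\xi_{j_q}$ of $Q$, assign $2^q$ heads of the form (12), and combine them as
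$$\sum_{J\subseteq[q]}(-1)^{q-|J|}G\Big(c_a\big(\tau_0+\sum_{i\in J}\tau_{a,j_i}\big)\Big)=c_a^q\prod_i\tau_{a,j_i}\int_{[0,1]^q}G^{(q)}\Big(c_a\big(\tau_0+\sum_it_i\tau_{a,j_i}\big)\Big)\,dt.$$
This identity is exact, because all the heads evaluate the same random function $G$. By (14), its right side equals
$$\rho^q\big[\tanh^{(q)}(\tau_0)\,\tilde\xi_{j_1}\cdots\tilde\xi_{j_q}+o_P(1)\big],$$
uniformly in $a$.

The value coordinate and the pooling supply a factor $\sqrt LN_{D-1}$. Any fixed coefficient of the monomial is therefore obtained with readout weights of order $(\sqrt LN_{D-1}\rho^q)^{-1}$. By (10), this is $O(B)$. Summing over monomials gives $f_{\Theta_*}-Q(\tilde\xi)\to0$ in probability.

By (13), $|f_{\Theta_*}|\le C\bar m^C(1+\sqrt L|\mathbf e|)^k$, so the convergence also holds in $L^2$. Finally, $(\xi,\tilde\xi)$ converges with all moments to a Gaussian vector with the covariance of $(\varphi,\tilde\varphi)$. Taking $\tilde\varphi$ close enough to $\varphi$ gives $\lim\|Q(\tilde\xi)-Q(\xi)\|_2\le\delta$. The numbers of heads and coordinates used depend only on $d,D,k,\varphi$, and this defines $n_0$. ∎

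### C.2 One block

By scaling the readout, it suffices to treat $Q=\xi_1\xi_2$. Let $t=(\log L)^{-4}$, and use two heads with
$$(A,w)=\pm\Big(t\,e_1e_2^\top,\ \frac{\sqrt L}{2t}\,e_3\Big),$$
where $e_1,e_2,e_3$ are coordinate vectors. Write $p_b(\tau)=\operatorname{softmax}_b(\tau x_2^b)$ and $\bar x=L^{-1}\sum_bx^b$. Then
$$f_{\Theta_*}=\sum_{a,b}\frac{p_b(tx_1^a)-p_b(-tx_1^a)}{2t}\,x_3^b=\sum_{a,b}\Big(\frac{x_1^a(x_2^b-\bar x_2)}L+r_{ab}\Big)x_3^b,$$
where $r_{ab}$ is the Taylor remainder. The main term is $\xi_1(\xi_2-\sqrt L\,\bar x_2\bar x_3)$, which differs from $\xi_1\xi_2$ by $o(1)$ in $L^2$.

Let $\Omega$ be the event that $|x_1^a|,|x_2^a|\le\log L$ for all $a$. On $\Omega$, for $|\tau|\le t\log L$, we have $p_b(\tau)\le C/L$ and $|p_b'''(\tau)|\le C\log^3L/L$. Hence $|r_{ab}|\le Ct^2\log^6L/L$.

The variables $\mathbf 1_\Omega\,r_{ab}\,x_3^b$ are pairwise orthogonal. For different $b$, this follows from the independence of the centered variables $x_3^b$. For different $a$, it follows because $r_{ab}$ depends on the first coordinates only through $x_1^a$, and is odd in it. Their sum thus has second moment at most $Ct^4\log^{12}L\to0$.

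The complement of $\Omega$ has probability smaller than every power of $L$, so it contributes $o(1)$ by (1) and Cauchy–Schwarz. Hence $\|f_{\Theta_*}-\xi_1\xi_2\|_2\to0$, with $|\Theta_*|^2=O(L\log^8L)$. Since $\beta_2=1$ when $D=1$, this completes the proof. ∎
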